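# FedAdamom without Clipping: Adaptive Momentum Converges at the SGD Rate in Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Servers in federated learning (FL) often process client updates with an adaptive optimizer. FedAdamom gives each parameter its own data-dependent momentum coefficient, clipped at $1-\epsilon$. Existing guarantees for this type of momentum deteriorate as $1/\epsilon$ or $1/\epsilon^2$. We remove this dependence. Assuming only smoothness, bounded variance and bounded dissimilarity, we prove that the unmodified update converges at the rate $\sqrt{L\Theta\sigma^2/T}$, up to lower-order terms. Here $\Theta$ is the initial gap and $\sigma^2$ is the variance of one round. The bound is independent of the largest momentum coefficient and of the dimension, and it holds even for $\epsilon=0$. Its leading term is minimax optimal under full participation. The result uses a small positive initial second moment and a decay parameter $\beta_2\ge 1-1/(2T)$. Some condition on $\beta_2$ is necessary: for every fixed $\beta_2$, FedAdamom can fail to converge, so its published guarantee is false as stated. We also give a one-line modification that converges without clipping for every fixed $\beta_2$.

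## 1. Introduction

In FL, a server trains a model by repeatedly collecting updates from $s$ of its $n$ clients, each of which takes $K$ local steps. FedAvg [13] applies the average update directly, and FedAdam [16] rescales it coordinate by coordinate. Hou et al. [7] proposed FedAdamom, which adapts the momentum instead. A coordinate with a small second moment receives a coefficient close to one, and hence a long memory.

Their convergence theorem [7, Theorem 5] states that, with local rate $O(1/(LK\sqrt T))$ and global rate $O(\sqrt{sK})$, the average squared gradient norm over $T$ rounds is

$$
O\left(\frac{L\Theta_0}{\sqrt{sKT}}+\frac{\beta_{1,\max}}{1-\beta_{1,\max}}\Big(\frac{\sigma_l^2}{KT}+\frac{\sigma_g^2}{T}+\Psi\Big)\right),\qquad \Psi\asymp\frac{n-s}{n-1}\cdot\frac{\sigma_l^2+\sigma_g^2}{\sqrt{sKT}}. \tag{1}
$$

Here $\Theta_0$ is the expected decrease of the objective, $\sigma_l^2$ and $\sigma_g^2$ measure noise and heterogeneity, and $\beta_{1,\max}$ is the largest momentum coefficient in the run. If one coordinate reaches the clip in one round, the momentum factor equals $(1-\epsilon)/\epsilon$. The bound is therefore weakest when the adaptation is strongest.

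For constant momentum $\beta$, some such loss is unavoidable: with the step size and horizon fixed, the iterates stop moving as $\beta\to1$. A proof that uses only the range of the coefficients cannot remove the loss. We use the specific rule of FedAdamom, under which a coordinate has a long memory only if it has carried a small share of the squared gradient mass.

Our contributions are as follows.

- We prove a bound for the unmodified FedAdamom update with no dependence on $\beta_{1,\max}$, $\epsilon$ or the dimension, and with no bounded-gradient assumption (Theorem 4).
- We show that (1) needs two corrections. FedAdamom can fail to converge for every fixed $\beta_2$ (Theorem 1), and every valid bound must contain the main noise term of our result (Theorem 2).
- We give a buffered update that needs no clipping and allows every fixed $\beta_2$. With server-side storage of client updates, it attains the optimal leading term $\sqrt{L\Theta\sigma_l^2/(sKT)}$ under partial participation (Theorem 5).

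## 2. Related Work

**Federated Learning.** The error of FedAvg consists of gradient noise, client sampling noise and client drift [8]. SCAFFOLD [9] reduces the last two with control variates, and FedVARP [8] removes sampling noise by storing the latest update of each client. Cheng et al. [3] obtain the rate $\sqrt{L\Theta\sigma_l^2/(sKT)}+(1+n^{2/3}/s)L\Theta/T$ for SCAFFOLD-M, whose momentum coefficient is a tuned scalar. The first term is optimal by the lower bound of Arjevani et al. [1].

**Adaptive Optimization.** Parameter-wise adaptive momentum originates with Adai, due to Xie et al. [18]. Adai uses the rule of FedAdamom with an extra scale parameter and a bias correction. Its stated guarantee assumes bounded gradients and contains $\epsilon^{-2}$ in the $T^{-1/2}$ term. That guarantee and (1) are the closest earlier results. Analyses of server-side adaptive learning rates also commonly assume bounded gradients, from FedAdam [16] to the recent FedAdaVR [6]. For Adam, Reddi et al. [15] showed that a short second-moment memory can prevent convergence, and Défossez et al. [4] obtained rates with $1-\beta_2$ of order $1/T$. Our counterexample and our choice of $\beta_2$ follow these two ideas.

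We borrow three further tools. Lemma 2 is an exponential-window version of the restarted virtual iterates of Koloskova et al. [11], which build on [12]. Lemma 4 is a pathwise Davis-type inequality in the spirit of Beiglböck and Siorpaes [2]. The buffered update applies the principle of error feedback [10, 17].

## 3. Preliminaries

### 3.1. Problem setting

We minimize $f=\frac1n\sum_{i=1}^nF_i$ over $\mathbb R^d$, starting from $x_1$.

**Assumption 1.** Each $F_i$ is $L$-smooth, and $f(x_1)-\inf f\le\Theta$ for some $\Theta>0$.

**Assumption 2.** Each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma_l^2$.

**Assumption 3.** For all $x$, $\frac1n\sum_i\|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

In round $t$, the server independently draws a uniform subset $\mathcal S_t$ of $s$ clients. Client $i$ takes $K$ SGD steps of size $\eta_l$ from $x_t$ and returns $g_t^i=(x_t-x^i_{t,K})/(\eta_lK)$. With $g_t=\frac1s\sum_{i\in\mathcal S_t}g^i_t$, FedAdamom performs the coordinate-wise update

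$$
\begin{cases}
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \bar v_t=\frac1d\sum_jv_{t,j},\\
\beta_{1,t}=\operatorname{clip}(1-v_t/\bar v_t,\,0,\,1-\epsilon),\\
m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\\
x_{t+1}=x_t-\gamma m_t .
\end{cases}\tag{2}
$$

This is Algorithm 1 of [7], with the pseudo-gradient divided by $-\eta_lK$ and with $\gamma=\eta\eta_lK$, where $\eta$ is the global rate. That algorithm does not specify the initial moments. We take

$$m_0=0,\qquad v_{0,j}=(1-\beta_2)\nu/d,$$

which corresponds to one earlier update of squared norm $\nu\ge0$. We allow $\epsilon\in[0,1]$ with $\epsilon+\nu>0$, and we set $0/0=0$.

Write $G_t=\nabla f(x_t)$ and $\mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E\|G_t\|^2$. Define

$$
\sigma^2=\frac{\sigma_l^2}{sK}+\frac{n-s}{n-1}\frac{\sigma_g^2}{s},\qquad \alpha=\eta_lKL,\qquad \omega^2=\alpha^2\Big(\sigma_g^2+\frac{\sigma_l^2}{K}\Big).
$$

The term $\omega^2$ measures client drift. The symbol $\mathbb E_{t-1}$ denotes expectation given the first $t-1$ rounds, and $\lesssim$ hides only absolute constants.

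**Lemma 1.** *Under Assumptions 1–3 with $\alpha\le1/2$, we have $g_t=G_t+\xi_t+b_t$ for adapted sequences $\xi,b$ with*

$$\mathbb E_{t-1}\xi_t=0,\qquad \mathbb E_{t-1}\|\xi_t\|^2\le\sigma^2,\qquad \mathbb E_{t-1}\|b_t\|^2\le8\alpha^2\|G_t\|^2+8\omega^2 .$$

We write $H_t=G_t+b_t$, so that $g=H+\xi$.

### 3.2. Low-pass filtering

For a scalar or vector sequence $X=(X_1,\dots,X_T)$, let

$$\|X\|_1=\sum_t\|X_t\|,\qquad \|X\|_2^2=\sum_t\|X_t\|^2,\qquad [X]^2=\mathbb E\|X\|_2^2 .$$

For $\lambda\in(0,1]$, define $(AX)_t=\lambda\sum_{k\le t}(1-\lambda)^{t-k}X_k$. Also let $(DX)_t=X_t-X_{t-1}$, with $X_0=0$. Then

$$
\|AX\|_2\le\|X\|_2,\quad \|AX\|_2\le\sqrt\lambda\|X\|_1,\quad \|ADX\|_2\le2\lambda\|X\|_2,\quad [A\xi]\le\sqrt\lambda\,[\xi]. \tag{3}
$$

The first two bounds are Young's convolution inequality. The third follows from $(ADX)_t=\lambda(X_t-(AX)_{t-1})$. The fourth holds for all martingale differences, by orthogonality.

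A *prefix set* is a set $J=\{(t,j):t\le\tau_j\}$, where the times $\tau_j$ may depend on the whole run. Since $A$ uses only present and past entries,

$$\|(AX)\mathbf 1_J\|_2\le\|X\mathbf 1_J\|_2 .\tag{4}$$

**Lemma 2.** *Let Assumption 1 hold, let $x_{t+1}=x_t-\gamma m_t$, and let $\kappa=\gamma L/\lambda\le1$. Suppose that $m=G+p+\zeta$, with $p$ supported on $J$. Put $w=A\zeta$ and $M=\|G\|_2+\|p\|_2+\|w\|_2$. On every sample path,*

$$\|G\|_2^2\le\Theta/\gamma+\|G\mathbf 1_J\|_2\|p\|_2+\|G\|_2\|w\|_2+2\kappa M^2,\tag{5}$$

$$\|G-AG\|_2\le\sqrt{2\Theta/\gamma}+3\kappa M.\tag{6}$$

Both lemmas are proved in Appendix A.

## 4. Limits of FedAdamom Dynamics

This section identifies two constraints on any guarantee for (2). The proofs are in Appendix B.

### 4.1. Bias from a fixed second-moment decay

The coefficient $\beta_{1,t}$ depends on the update that it weights. The total weight that an update receives over time can therefore be correlated with its sign.

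**Theorem 1.** *Fix $\beta_2\in[0,1)$, $\epsilon\in(0,1)$, $\nu\ge0$ and $\bar\gamma>0$, and let $s=K=1$. There are a number $\mu>0$ and a convex problem in $\mathbb R^2$ satisfying Assumptions 1–3, with identical clients and bounded stochastic gradients, on which (2) has*

$$\mathcal G_T\ge\mu^2/2\qquad\text{for all }T\ge1\text{ and all }\gamma\in(0,\bar\gamma].$$

The bound (1) tends to zero on this problem, so it cannot hold without a restriction on $\beta_2$.

### 4.2. The unavoidable noise term

**Theorem 2.** *Let $n$ be even, $\alpha\le1/2$, $\gamma L\le1/2$ and $T\ge4/(\gamma L)$. There is a one-dimensional quadratic problem satisfying Assumptions 1–3 on which (2) has $\mathcal G_T\ge\gamma L\sigma^2/20$, for all $\beta_2$, $\epsilon$ and $\nu$.*

At the learning rates of [7], $\gamma L\sigma^2$ has order

$$\frac{\sigma_l^2}{\sqrt{sKT}}+\frac{n-s}{n-1}\,\sigma_g^2\sqrt{\frac{K}{sT}} .$$

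These terms must appear in a correct bound even when $\beta_{1,\max}=0$.

## 5. Adaptive FL Momentum without Clipping

There are two ways to avoid the bias of Theorem 1. The first keeps (2) and lets $\beta_2$ approach one. The second keeps $\beta_2$ fixed and stores the unapplied part of each update.

**Algorithm 1: Buffered FedAdamom.** Set $e_0=0$. In round $t$:

1. Compute $g_t$, $v_t$ and $\beta_{1,t}$ as in (2).
2. Set $m_t=(1-\beta_{1,t})(e_{t-1}+g_t)$ and $e_t=\beta_{1,t}(e_{t-1}+g_t)$.
3. Set $x_{t+1}=x_t-\gamma m_t$.

If the coefficients are constant in time, Algorithm 1 coincides with (2). The two methods have the same storage and communication costs.

### 5.1. Analysis of FedAdamom dynamics

Define

$$\Lambda=\begin{cases}\log(eT),&\nu\ge8\sigma^2,\\ \log(eT)+1/\epsilon,&\nu<8\sigma^2.\end{cases}$$

The next theorem splits the history of each coordinate into two parts. The early part carries little squared gradient mass. In the late part, $m$ is close to $g$ after filtering.

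**Theorem 3.** *Suppose that Assumptions 1–3 hold, $\alpha\le1/2$ and $1-\frac1{2T}\le\beta_2<1$. Let $1\le h\le1/\lambda$ and $Q=T\sigma^2/h+\sigma^2\Lambda+[H]^2$. For the iterates (2), there is a prefix set $J$ such that*

$$\|g\mathbf 1_J\|_2^2\le\frac2h\|g\|_2^2,\qquad [m\mathbf 1_J]^2\lesssim Q,\qquad \big[A\big((m-g)\mathbf 1_{J^c}\big)\big]^2\lesssim\lambda hQ .$$

### 5.2. Convergence analysis

The following is our main result. It is proved, together with Theorem 3, in Appendix C.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Suppose that Assumptions 1–3 hold, $\alpha\le c$, $\gamma L\le c$ and $1-\frac1{2T}\le\beta_2<1$. Then FedAdamom (2) satisfies*

$$\mathcal G_T\lesssim\frac{\Theta}{\gamma T}+\gamma L\sigma^2+\omega^2+\frac{\sigma^2\Lambda}{T}.\tag{7}$$

*In particular, take $\nu\ge8\sigma^2$, $\eta_l\le c/(LK\sqrt T)$ and $\gamma=\min\{c/L,\sqrt{\Theta/(L\sigma^2T)}\}$. Then, in every dimension and for every $\epsilon$, including $\epsilon=0$,*

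$$\mathcal G_T\lesssim\sqrt{\frac{L\Theta\sigma^2}{T}}+\frac{L\Theta+\sigma_g^2+\sigma_l^2/K+\sigma^2\log(eT)}{T}.\tag{8}$$

The initialization still allows memories comparable to the whole run. For example, let $d=2$, $\nu=8\sigma^2$, $\epsilon=0$ and $g_t=(\pm\sigma,\sigma/\sqrt T)$. Then the second coordinate has $1/(1-\beta_{1,T})\ge T/12$. If instead $v_0=0$, the bound (8) gains only the term $\sigma^2/(\epsilon T)$.

Hou et al. [7] report their best results at $\beta_2=0.05$. The buffered update covers such values, as we prove in Appendix D.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Suppose that Assumptions 1–3 hold, $\beta_2\in[0,1)$, $\alpha\le c$ and $\gamma L\le c(1-\beta_2)$. Let $\epsilon$ and $\nu$ be arbitrary.*

*(a) Algorithm 1 satisfies*

$$\mathcal G_T\lesssim\frac{\Theta}{\gamma T}+\frac{\gamma L\sigma^2}{1-\beta_2}+\omega^2 .$$

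*(b) Let $\hat g_t^i$ be the last update received from client $i$ before round $t$, initially zero. Run Algorithm 1 with the FedVARP aggregate [8], which is based on SAGA [5]:*

$$g_t=\frac1s\sum_{i\in\mathcal S_t}(g^i_t-\hat g^i_t)+\frac1n\sum_{i=1}^n\hat g^i_t .$$

*If also $\gamma L\le c(1-\beta_2)s/n^{2/3}$, then*

$$\mathcal G_T\lesssim\frac{\Theta}{\gamma T}+\frac{\gamma L\sigma_l^2}{(1-\beta_2)sK}+\omega^2+\frac{n^{1/3}\sigma_g^2}{sT}.$$

## 6. Comparative Analysis

Table 1 compares the guarantees for parameter-wise adaptive momentum.

**Table 1.** Leading terms. The step size is tuned in the last three rows.

| Result | Conditions | Term of order $T^{-1/2}$ | Effect of the clip |
|---|---|---|---|
| Adai [18], as stated | one client, bounded gradients | $O(\epsilon^{-2}T^{-1/2})$ | factor $\epsilon^{-2}$ |
| FedAdamom [7], as stated | see Theorems 1 and 2 | $L\Theta_0/\sqrt{sKT}+\Psi/\epsilon$ | factor $\epsilon^{-1}$ |
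| Theorem 4 | $\beta_2\ge1-\frac1{2T}$, $v_0=0$ | $\sqrt{L\Theta\sigma^2/T}$ | additive $\sigma^2/(\epsilon T)$ |
| Theorem 4 | $\beta_2\ge1-\frac1{2T}$, $\nu\ge8\sigma^2$ | $\sqrt{L\Theta\sigma^2/T}$ | **none** |
| Theorem 5(b) | buffer, stored updates, $\beta_2\le\frac12$ | $\sqrt{L\Theta\sigma_l^2/(sKT)}$ | **none** |

**Optimality.** Let $\varepsilon$ be at most a small constant times $\sqrt{L\Theta}$. Arjevani et al. [1] show that every randomized algorithm needs $\Omega(L\Theta\sigma_l^2\varepsilon^{-4})$ stochastic gradients to reach $\mathbb E\|\nabla f\|\le\varepsilon$ on some high-dimensional instance of Assumptions 1 and 2. A federated run uses $sKT$ gradients. Taking identical clients shows that the leading term of Theorem 4 is minimax optimal for $s=n$, and that the last row is minimax optimal for every $s$. For $s<n$, Theorem 2 shows that the term $\gamma L\sigma^2$ in (7) cannot be reduced for FedAdamom.

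**Non-adaptive methods.** For $\beta_2\le1/2$ and tuned $\gamma$, the first two terms of Theorem 5(b) give the SCAFFOLD-M rate [3]. The step-size limit $s/n^{2/3}$ is the one known for nonconvex SAGA [14], and it relaxes the limit $s^{3/2}/n$ in [8]. Thus unclipped parameter-wise momentum attains the optimal leading term of non-adaptive methods.

## 7. Conclusion

We have shown that the convergence guarantee for FedAdamom needs no factor $1/(1-\beta_{1,\max})$, because its rule assigns long memories only to coordinates with little squared gradient mass. The unmodified method requires $\beta_2$ to approach one, whereas the buffered method allows any fixed value. We have not determined how slowly $1-\beta_2$ may tend to zero for the unmodified method. Our results concern stationarity and do not address flat minima or test accuracy.

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 1

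For the analysis, let all clients perform their local steps, independently of $\mathcal S_t$. Write $g^i_t=\nabla F_i(x_t)+\xi^i_t+b^i_t$, where $\xi_t^i$ is the average of the $K$ oracle errors and

$$b^i_t=\frac1K\sum_{k<K}\big(\nabla F_i(x^i_{t,k})-\nabla F_i(x_t)\big).$$

Given the past, the $\xi^i_t$ are independent and centered, with variance at most $\sigma_l^2/K$.

Let $\ell_i=L\max_{k<K}(\mathbb E_{t-1}\|x^i_{t,k}-x_t\|^2)^{1/2}$. Summing the local steps and applying Minkowski's inequality gives

$$\ell_i\le\alpha\big(\|\nabla F_i(x_t)\|+\ell_i+\sigma_l/\sqrt K\big).$$

Hence $\mathbb E_{t-1}\|b^i_t\|^2\le\ell_i^2\le8\alpha^2(\|\nabla F_i(x_t)\|^2+\sigma_l^2/K)$. By Assumption 3,

$$\frac1n\sum_i\mathbb E_{t-1}\|b^i_t\|^2\le8\alpha^2\|G_t\|^2+8\omega^2.\tag{9}$$

Set $b_t=\frac1s\sum_{i\in\mathcal S_t}b^i_t$ and $\xi_t=\frac1s\sum_{i\in\mathcal S_t}(\nabla F_i(x_t)-G_t+\xi^i_t)$. Jensen's inequality and (9) bound $b_t$. The variance formula for sampling without replacement bounds $\xi_t$. ∎

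Both server updates satisfy $\|m_t\|\le\sum_{k\le t}\|g_k\|$. By induction, all iterates and updates have finite second moments. We use this when absorbing terms below.

### A.2. Proof of Lemma 2

Let $w_0=0$, $y_t=x_t+(\gamma/\lambda)w_{t-1}$ and $Y_t=\nabla f(y_t)$. Since $w_t-w_{t-1}=\lambda(\zeta_t-w_{t-1})$,

$$y_{t+1}=y_t-\gamma q_t,\qquad q_t=G_t+p_t+w_{t-1}.\tag{10}$$

Moreover, $y_1=x_1$, $\|q\|_2\le M$ and $\|Y-G\|_2\le\kappa\|w\|_2$. Sum the smoothness inequality along $y_t$ and use $\gamma L\le\kappa$:

$$\frac\Theta\gamma\ge\sum_t\langle Y_t,q_t\rangle-\frac{\kappa}2\|q\|_2^2\ge\sum_t\langle G_t,q_t\rangle-2\kappa M^2 .$$

Expanding $q_t$ and applying Cauchy–Schwarz gives (5).

For (6), note that $Y-AY=\frac{1-\lambda}{\lambda}ADY$. The first entry of $DY$ is $G_1$, and $\|G_1\|^2\le2L\Theta$. The remaining entries have total $\|\cdot\|_2$-norm at most $\gamma LM$. Applying (3) to these two parts gives

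$$\|Y-AY\|_2\le\sqrt{2L\Theta/\lambda}+\kappa M\le\sqrt{2\Theta/\gamma}+\kappa M.$$

Replacing $Y$ by $G$ adds at most $2\kappa M$. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 1

Let $B=4/(\epsilon(1-\beta_2))$, and choose an integer $N\ge1$ with $2B\beta_2^N\le1/2$. Put

$$\mu=\tfrac13\big((1-\epsilon)/3\big)^N,\qquad p=(1+\mu)/2\in[1/2,2/3].$$

Every client has the objective $f(x)=\mu\varphi(x^{(1)})$, where $\varphi(z)=z^2/2$ for $|z|\le1$ and $\varphi(z)=|z|-1/2$ otherwise. The oracle returns

$$\nabla f(x)+\big(2\chi-2p,\ \sqrt B\,\chi\varsigma\big),$$

where $\chi$ is Bernoulli$(p)$ and $\varsigma$ is an independent uniform sign. Assumptions 1–3 hold. On the half-plane $x^{(1)}\ge1$, we have $g_t=(2\chi_t-1,\sqrt B\chi_t\varsigma_t)$.

Consider the auxiliary run that receives these independent vectors in every round. Let $m_t$ be its momentum in the first coordinate, and let $1-a_t$ be the corresponding coefficient. Thus

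$$a_t=\operatorname{clip}\big(2v_{t,1}/(v_{t,1}+v_{t,2}),\,\epsilon,\,1\big).$$

There is a deterministic $t_0$ such that $v_{t,1}\in[1/2,2]$ and $v_{t,2}\le2B$ for all $t\ge t_0$. For $k\ge t_0$, two facts follow.

- If $\chi_k=1$, then $v_{k,2}\ge4/\epsilon$, so $a_k=\epsilon$.
- On the event $E_k=\{\chi_{k+1}=\dots=\chi_{k+N}=0\}$, we have $v_{k+N,2}\le1/2$, so $a_{k+N}=1$.

The total weight of update $k$ is $\Omega_k=a_k\sum_{t\ge k}\prod_{i=k+1}^t(1-a_i)\le1/\epsilon$. Since every $a_i\ge\epsilon$, the two facts give

$$\chi_k\Omega_k\le\chi_k\big(1-(1-\epsilon)^N\mathbf 1_{E_k}\big)\qquad(k\ge t_0).$$

The weights in $m_t$ sum to at least $1-(1-\epsilon)^t$. Therefore

$$\sum_{t\le T}m_t\le2\sum_{k\le T}\chi_k\Omega_k-T+1/\epsilon .$$

By the strong law for finitely dependent sequences, almost surely

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}m_t\le\mu-2p(1-p)^N(1-\epsilon)^N\le-2\mu .$$

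Hence $\Sigma=\sup_{T\ge0}\sum_{t\le T}m_t$ is finite almost surely. Choose $\Sigma_0$ with $\Pr(\Sigma\le\Sigma_0)\ge1/2$, and start at $x_1=(1+\bar\gamma\Sigma_0,0)$. On the event $\Sigma\le\Sigma_0$, induction shows that the actual run agrees with the auxiliary run and stays in the half-plane. There $\|\nabla f\|=\mu$. ∎

### B.2. Proof of Theorem 2

Let $F_i(x)=Lx^2/2\pm\sigma_gx$, with each sign used by half of the clients. Add independent uniform noise $\pm\sigma_l$ to each gradient, and start at $x_1=0$. Since $d=1$, we have $m_t=g_t$.

Unrolling the local steps gives

$$g_t^i=\frac1K\sum_{k<K}(1-\eta_lL)^{K-1-k}\big(\nabla F_i(x_t)+\text{noise}^i_{t,k}\big).$$

Each power lies in $[1/2,1]$. Hence $g_t=aG_t+\xi'_t$, where $a\in[1/2,1]$ is deterministic and $\xi'_t$ is centered, independent of the past, and has variance at least $\sigma^2/4$. Thus

$$\mathbb EG_{t+1}^2\ge(1-\gamma L)^2\,\mathbb EG_t^2+\gamma^2L^2\sigma^2/4.$$

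For $t-1\ge1/(\gamma L)$, this gives $\mathbb EG_t^2\ge(1-e^{-2})\gamma L\sigma^2/8\ge\gamma L\sigma^2/10$. At least half of the rounds satisfy this condition. ∎

## Appendix C. Convergence of FedAdamom

We work under the hypotheses of Theorem 3, and we may assume that $\Lambda<\infty$.

### C.1. Memory lengths

Define

$$V_{t,j}=\frac{\beta_2^{-t}v_{t,j}}{1-\beta_2}=\frac\nu d+\sum_{k\le t}\beta_2^{-k}g_{k,j}^2,\qquad W_t=\sum_jV_{t,j}.$$

By Bernoulli's inequality, $1\le\beta_2^{-k}\le2$ for $k\le T$. When a coordinate is fixed, we omit $j$. Its *memory length* is

$$u_t=\frac1{1-\beta_{1,t}}=\min\Big\{\max\Big\{\frac{W_t}{dV_t},1\Big\},\frac1\epsilon\Big\},$$

with $u_t=1/\epsilon$ if $V_t=0$. The same formula defines $u_0$. Put

$$\delta_t^+=\max\{u_t-u_{t-1},0\},\qquad \delta_t^-=\max\{u_{t-1}-u_t,0\},\qquad \pi_t=\delta^-_t/u_{t-1}.$$

We use four facts.

- **(F1)** $m_t^2\le V_t$, because $m_t$ is a convex combination of $0,g_1,\dots,g_t$.
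- **(F2)** $\delta^+_tV_t\le(W_t-W_{t-1})/d$. Indeed, clipping is monotone and 1-Lipschitz, and $V_t\ge V_{t-1}$. If $V_{t-1}=0$, then $\delta_t^+=0$.
- **(F3)** The product $u_tV_t=\min\{\max\{W_t/d,V_t\},V_t/\epsilon\}$ is nondecreasing. Hence $\delta_t^+V_{t-1}\le u_tV_t-u_{t-1}V_{t-1}$, and $\pi_t\le1-V_{t-1}/V_t$ when $V_t>0$.
- **(F4)** $u_tm_t^2\le(u_t-1)m_{t-1}^2+g_t^2$, by Jensen's inequality.

### C.2. The effect of growing memory

An increase of $u_t$ increases the energy $u_tm_t^2$. The total added in this way is $R=\sum_jR_j$, where $R_j=\sum_t\delta^+_{t,j}m_{t-1,j}^2$.

**Lemma 3.** $\mathbb ER\le24\sigma^2\Lambda+12[H]^2$.

*Proof.* If $\sigma=0$, then (F1) and (F2) give $R\le W_T-W_0\le2\|H\|_2^2$ almost surely. Suppose that $\sigma>0$, and write $\Lambda_0=\Lambda-\log(eT)$.

Call $(t,j)$ *warm* if $dV_{t-1,j}\ge8\sigma^2$. For fixed $j$, the other rounds form an initial interval $1,\dots,t_0$, which is empty if $\nu\ge8\sigma^2$. If $t_0\ge1$, then (F1) and (F3) give

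$$\sum_{t\le t_0}\delta^+_tm_{t-1}^2\le u_{t_0-1}V_{t_0-1}+V_{t_0-1}/\epsilon\le16\sigma^2/(d\epsilon).$$

So these rounds contribute at most $16\sigma^2\Lambda_0$ to $R$.

Define

$$\rho_t=\frac1d\sum_{j:\,(t,j)\text{ warm}}\frac{m_{t-1,j}^2}{V_{t-1,j}}\in[0,1],\qquad R'=\sum_t\rho_t(W_t-W_{t-1}).$$

By (F2), the warm pairs contribute at most $R'$. For a warm pair, divide (F4) by $V_t$ and use (F2):

$$\frac{u_tm_t^2}{V_t}\le\Big(u_{t-1}-1+\frac{W_t-W_{t-1}}{8\sigma^2}\Big)\frac{m_{t-1}^2}{V_{t-1}}+\log\frac{V_t}{V_{t-1}} .$$

Sum over the warm rounds, if there are any. The initial term $u_{t_0}m_{t_0}^2/V_{t_0}$ is at most $\Lambda_0$, by (F1) and $m_0=0$. The logarithms sum to at most $\log(1+d(V_T-V_0)/(8\sigma^2))$. Averaging over $j$ and using concavity gives

$$\sum_t\rho_t\le\Lambda_0+\frac{R'}{8\sigma^2}+\log\Big(1+\frac{W_T-W_0}{8\sigma^2}\Big).\tag{11}$$

For the full vectors, $W_t-W_{t-1}\le4\|\xi_t\|^2+4\|H_t\|^2$. By Jensen's inequality, the logarithm in (11) has expectation at most $\log(eT)+[H]^2/(2\sigma^2)$. Since $\rho_t$ is determined before round $t$,

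$$\mathbb ER'\le4\sigma^2\,\mathbb E\sum_t\rho_t+4[H]^2\le4\sigma^2\Lambda+\tfrac12\mathbb ER'+6[H]^2 .$$

Rearranging and adding the contribution of the initial rounds proves the lemma. ∎

### C.3. A martingale estimate

The contraction factor in the next lemma may depend on the current noise, as the momentum coefficient does.

**Lemma 4.** *Let $\xi_t$ be square-integrable scalar martingale differences, and let $\theta_t\in[0,1]$ be adapted. Put $z_0=0$, $z_t=\theta_tz_{t-1}+\xi_t$, $B_t^2=\sum_{k\le t}\xi_k^2$ and $\Phi_t=(z_t^2+B_t^2)^{1/2}$. There is a random variable $Z$ such that*

$$\mathbb EZ^2\le64\,\mathbb EB_T^2,\qquad \max_{t\le T}\Phi_t\le Z,\qquad \sum_{t\le T}(1-\theta_t)\frac{z_{t-1}^2}{\Phi_{t-1}}\le4Z .$$

*Proof.* Write $z,B,\Phi$ for the values at time $t-1$, and let $a=1-\theta_t$. We claim that

$$\Phi_t+\frac{az^2}{4\Phi}\le\Phi+\frac z\Phi\xi_t+6(B_t-B).\tag{12}$$

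Suppose first that $|\xi_t|<B$. Then

$$\Phi_t^2-\Phi^2=-(1-\theta_t^2)z^2+2\theta_tz\xi_t+2\xi_t^2\le-\tfrac a2z^2+2z\xi_t+4\xi_t^2 .$$

Now (12) follows from $\Phi_t-\Phi\le(\Phi_t^2-\Phi^2)/(2\Phi)$ and $\xi_t^2/\Phi\le\xi_t^2/B\le(1+\sqrt2)(B_t-B)$.

If $|\xi_t|\ge B$, the triangle inequality gives

$$\Phi_t\le(\theta_t^2z^2+B^2)^{1/2}+\sqrt2|\xi_t|\le\Phi-\frac{az^2}{2\Phi}+\frac z\Phi\xi_t+(1+\sqrt2)|\xi_t| .$$

In this case $|\xi_t|\le(1+\sqrt2)(B_t-B)$, so (12) holds again.

Take $Z=\max_t\big|\sum_{k\le t}z_{k-1}\xi_k/\Phi_{k-1}\big|+6B_T$. Summing (12) proves the two pathwise bounds. The coefficients $z_{k-1}/\Phi_{k-1}$ are predictable and bounded by one, so Doob's inequality gives the bound on $\mathbb EZ^2$. ∎

### C.4. Proof of Theorem 3

Fix a coordinate $j$. In Steps 1–5, every sequence except $W$ refers to this coordinate, and every inequality is pathwise.

**Step 1: the prefix.** Let $\tau=\tau_j$ be the largest $t\in\{0,\dots,T\}$ with

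$$V_t-V_0\le(W_T-W_0)/(dh).$$

These times define $J$. We have $\sum_{t\le\tau}g_t^2\le(W_T-W_0)/(dh)$, and summing over coordinates proves the first claim.

Let $P_j=\sum_{t\le\tau}g_t^2+R_j$. By (F4),

$$(u_t-1)m_t^2+m_t^2\le(u_{t-1}-1)m_{t-1}^2+\delta_t^+m_{t-1}^2+g_t^2 .$$

Summing up to $\tau$ gives

$$\sum_{t\le\tau}m_t^2\le P_j,\qquad\text{and}\qquad (u_{\tau+1}-1)m_\tau^2\le P_j\ \text{ if }\tau<T.\tag{13}$$

The second bound also uses the term $\delta^+_{\tau+1}m_\tau^2$ of $R_j$. A coordinate with $\tau=T$ does not contribute to the third claim, so assume that $\tau<T$. Let $I=\{\tau+2,\dots,T\}$.

**Step 2: variation of the memory.** For $t>\tau$, we have $dV_t>W_T/h$, and hence $u_t\le h$. By (F2) and telescoping,

$$\sum_{t\in I}\delta_t^+\le h,\qquad \sum_{t\in I}\delta^-_t\le u_{\tau+1}+h\le2h.\tag{14}$$

If $t\in I$ and $\pi_t>0$, then $u_{t-1}>1$, so $V_{t-1}\le W_T/d$. By (F3) and the inequality $1-x\le2(1-\sqrt x)$,

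$$\pi_t\le2\sqrt{W_T/d}\,\big(V_{t-1}^{-1/2}-V_t^{-1/2}\big).$$

Fact (F3) also gives $\pi_t\sqrt{V_{t-1}-V_0}\le2\big(\sqrt{V_t-V_0}-\sqrt{V_{t-1}-V_0}\big)$. Summing both inequalities yields

$$\sum_{t\in I}\pi_t\le2\sqrt h,\qquad \sum_{t\in I}\pi_t\sqrt{V_{t-1}-V_0}\le3\|g\|_2.\tag{15}$$

**Step 3: an exact decomposition.** For all $t\ge1$, define the adapted factors

$$\theta_t=\frac{\min\{u_t,u_{t-1}\}-1}{u_{t-1}}=1-\pi_t-\frac1{u_{t-1}}\in[0,1].$$

Set $e_t=u_tm_t$ for $t>\tau$. Set $o_{\tau+1}=(u_{\tau+1}-1)m_\tau$, and $o_t=\delta_t^+m_{t-1}$ for $t\in I$. Let $e_t=o_t=0$ for $t\le\tau$. The update (2) becomes

$$e_t=\theta_te_{t-1}+g_t+o_t\qquad(t>\tau).\tag{16}$$

By Cauchy–Schwarz, (13) and (14), we have $\|o\|_1\le2\sqrt{hP_j}$.

With $\tilde e_t=(1-1/u_t)e_t$, equation (16) gives, for every $t$,

$$(m_t-g_t)\mathbf 1_{t>\tau}=-(D\tilde e)_t+o_t-\pi_te_{t-1}.$$

For sequences supported on $t>\tau$, define the norm

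$$\mathcal N(X)=h^{-1/2}\|X\|_2+\sum_{t\in I}\pi_t|X_{t-1}| .$$

Since $\lambda h\le1$, the bounds (3) give

$$\big\|A\big((m-g)\mathbf 1_{t>\tau}\big)\big\|_2\le\sqrt\lambda\,\big(2\mathcal N(e)+\|o\|_1\big).\tag{17}$$

**Step 4: response to an arbitrary input.** Define a linear map $\mathcal T$ by $(\mathcal TX)_t=0$ for $t\le\tau$ and $(\mathcal TX)_t=\theta_t(\mathcal TX)_{t-1}+X_t$ afterwards. By (16), $e=\mathcal To+\mathcal TH+\mathcal T\xi$. We claim that

$$\mathcal N(\mathcal TX)\le\min\{2\|X\|_1,\ 3\sqrt h\|X\|_2\}.\tag{18}$$

On $I$ we have $\theta_t\le1-1/h$, so Young's convolution inequality gives $\|\mathcal TX\|_2\le\min\{\sqrt h\|X\|_1,\,h\|X\|_2\}$. Next,

$$\sum_{t\in I}\pi_t|(\mathcal TX)_{t-1}|\le\sum_{k>\tau}\phi_k|X_k|,\qquad \phi_k=\sum_{t=k+1}^T\pi_t\prod_{i=k+1}^{t-1}\theta_i .$$

Since $\pi_t\le1-\theta_t$, telescoping gives $\phi_k\le1$. Since $\theta_tu_{t-1}+1\le u_t$, induction gives $(\mathcal T\mathbf 1)_t\le u_t$ for the constant input $\mathbf 1$. Hence, by (14),

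$$\sum_{k>\tau}\phi_k^2\le\sum_{k>\tau}\phi_k=\sum_{t\in I}\pi_t(\mathcal T\mathbf 1)_{t-1}\le\sum_{t\in I}\delta^-_t\le2h .$$

Thus $\sum_k\phi_k|X_k|\le\min\{\|X\|_1,\sqrt{2h}\|X\|_2\}$, which proves (18).

**Step 5: response to the noise.** The time $\tau$ is not a stopping time. We therefore apply Lemma 4 from time zero, with the factors $\theta_t$, and obtain $z$, $B$, $\Phi$ and $Z_j$. Let $z'=z\mathbf 1_{t>\tau}$. Then

$$\|z'\|_2^2\le h\sum_{t\in I}(1-\theta_t)z_{t-1}^2+z_T^2\le5hZ_j^2 .$$

We also have $|z_t|\le z_t^2/\Phi_t+B_t$. Because $\xi=g-H$, we have $B_t\le\sqrt{V_t-V_0}+\|H\|_2$. Together with $\pi_t\le1-\theta_t$ and (15), these bounds give

$$\sum_{t\in I}\pi_t|z_{t-1}|\le4Z_j+3\|g\|_2+2\sqrt h\|H\|_2 .$$

The difference $z'-\mathcal T\xi$ is the response to the single input $\theta_{\tau+1}z_\tau$ at time $\tau+1$. By (18), its $\mathcal N$-norm is at most $2Z_j$. Applying (18) also to $o$ and $H$, we obtain

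$$\mathcal N(e)\le9Z_j+3\|g\|_2+5\sqrt h\|H\|_2+4\sqrt{hP_j}.\tag{19}$$

**Step 6: summing over coordinates.** We return to vector notation. We have $[g]^2\le2T\sigma^2+2[H]^2$ and $\sum_j\mathbb EZ_j^2\le64T\sigma^2$. By Step 1 and Lemma 3,

$$\mathbb E\sum_jP_j\le2[g]^2/h+\mathbb ER\lesssim Q.$$

With (13), this proves the second claim. Finally, insert (19) into (17), square, sum over $j$ and take expectations:

$$\big[A\big((m-g)\mathbf 1_{J^c}\big)\big]^2\lesssim\lambda\big(T\sigma^2+[g]^2+h[H]^2+hQ\big)\lesssim\lambda hQ .\qquad ∎$$

### C.5. Proof of Theorem 4

Let $\kappa\in(0,1/2]$ be chosen below. Until then, no hidden constant depends on it. Set

$$c=\kappa^5,\qquad \lambda=\gamma L/\kappa,\qquad h=\kappa^2/\lambda .$$

Then $\lambda\le1$, $\lambda h=\kappa^2$, $h\ge\kappa^{-2}$ and $\alpha\le\kappa$. Write

$$\Gamma=[G],\qquad \mathcal E^2=\Theta/\gamma+T\sigma^2/h+\sigma^2\Lambda+T\omega^2 .$$

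Lemma 1 and (3) give $[b]\lesssim\kappa\Gamma+\mathcal E$, $[A\xi]\le\mathcal E$ and $[H]\le\sqrt Q\lesssim\Gamma+\mathcal E$.

Take $J$ from Theorem 3, and apply Lemma 2 with

$$p=m\mathbf 1_J,\qquad \zeta=(m-g)\mathbf 1_{J^c}+\xi+b-g\mathbf 1_J .$$

Theorem 3 gives

$$[g\mathbf 1_J]+[w]\lesssim\kappa\Gamma+\mathcal E,\qquad [p]+(\mathbb EM^2)^{1/2}\lesssim\Gamma+\mathcal E .$$

To bound the true gradient on $J$, write $G=(G-AG)+Ag-A\xi-Ab$. By (3), (4) and (6),

$$[G\mathbf 1_J]\le[G-AG]+[g\mathbf 1_J]+[A\xi]+[b]\lesssim\kappa\Gamma+\mathcal E .$$

Take expectations in (5) and apply Cauchy–Schwarz. For an absolute constant $C_0\ge1$,

$$\Gamma^2\le C_0(\kappa\Gamma+\mathcal E)(\Gamma+\mathcal E).$$

Choosing $\kappa=1/(2C_0)$ gives $\Gamma\lesssim\mathcal E$. Since $1/h=\gamma L/\kappa^3$, dividing $\Gamma^2$ by $T$ proves (7). Substituting the stated parameters proves (8). ∎

## Appendix D. Convergence of Buffered FedAdamom

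### D.1. A pathwise tracking bound

**Lemma 5.** *For every input sequence $g$, Algorithm 1 satisfies*

$$\|A(m-g)\|_2^2\le\frac{68\lambda}{1-\beta_2}\|g\|_2^2 .$$

*Proof.* Let $a_{t,j}$ be the $j$-th entry of $1-\beta_{1,t}$. It can vanish only if $g_{t,j}=0$. Let $v'_t=v_t-\beta_2^tv_0$. All entries of $v_0$ are equal, so whenever $g_{t,j}\ne0$,

$$1/a_{t,j}\le\max\{1,\bar v'_t/v'_{t,j}\},\qquad v'_{t,j}\ge(1-\beta_2)g_{t,j}^2 .$$

Since $\sum_td\,\bar v'_t\le\|g\|_2^2$, it follows that

$$\sum_{t,j}g_{t,j}^2/a_{t,j}\le2\|g\|_2^2/(1-\beta_2).\tag{20}$$

Fix a coordinate and let $r_t=e_{t-1}+g_t$, so that $e_t=(1-a_t)r_t$. By convexity,

$$e_t^2+\tfrac12a_tr_t^2\le(1-\tfrac12a_t)r_t^2\le e_{t-1}^2+2g_t^2/a_t .$$

Therefore $\sum_ta_tr_t^2\le4\sum_tg_t^2/a_t$. For $\psi_t=e_t|e_t|$,

$$|\psi_t-\psi_{t-1}|\le(|g_t|+a_t|r_t|)(2|r_t|+|g_t|)\le\tfrac52g_t^2/a_t+\tfrac72a_tr_t^2 .$$

Hence $\|D\psi\|_1\le17\sum_tg_t^2/a_t$.

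Put $e_t=0$ for $t\le0$. The inequality $(x-y)^2\le2\big|x|x|-y|y|\big|$ gives $\sum_t(e_t-e_{t-k})^2\le2k\|D\psi\|_1$. Finally, $g-m=De$ and

$$(ADe)_t=\lambda\sum_{k\ge1}\lambda(1-\lambda)^{k-1}(e_t-e_{t-k}).$$

The weights $\lambda(1-\lambda)^{k-1}$ form a probability distribution with mean $1/\lambda$, so Jensen's inequality gives $\|ADe\|_2^2\le2\lambda\|D\psi\|_1$. Sum over coordinates and use (20). ∎

### D.2. Proof of Theorem 5

Apply Lemma 2 with $p=0$, $\zeta=\xi+b+(m-g)$ and $\lambda=16\gamma L$. Then $\kappa=1/16$, and (5) gives $\|G\|_2^2\le2\Theta/\gamma+3\|w\|_2^2$.

Let $\lambda'=\lambda/(1-\beta_2)\le16c$. By (3), Lemma 1 and Lemma 5,

$$[w]^2\lesssim\lambda'[\xi]^2+(\lambda'+\alpha^2)[G]^2+T\omega^2 .$$

For small $c$, we conclude that

$$U:=[G]^2+[w]^2\lesssim\Theta/\gamma+\lambda'[\xi]^2+T\omega^2.\tag{21}$$

Part (a) follows from $[\xi]^2\le T\sigma^2$.

For part (b), redefine $b_t=\frac1n\sum_ib^i_t$ and $\xi_t=g_t-G_t-b_t$. Given the past and all local runs of round $t$, the aggregate has mean $\frac1n\sum_ig^i_t$. So $\xi$ is a martingale difference sequence, and $b$ obeys the bound of Lemma 1 by (9). The derivation of (21) used no other property of $\xi$ or $b$, so (21) still holds.

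Take $y_t$ and $q_t$ from (10). Both are now determined before round $t$, and $[q]^2\le2U$. Define

$$\mathcal A_t=\frac1n\sum_i\mathbb E\|g^i_t-\nabla F_i(y_t)\|^2,\qquad \mathcal D_t=\frac1n\sum_i\mathbb E\|\hat g^i_t-\nabla F_i(y_t)\|^2 .$$

The sampling variance formula, (9) and the bound $L\|y_t-x_t\|\le\|w_{t-1}\|$ give

$$\mathbb E\|\xi_t\|^2\le\frac2s(\mathcal A_t+\mathcal D_t)+\frac{\sigma_l^2}{nK},\qquad \sum_t\mathcal A_t\lesssim\frac{T\sigma_l^2}{K}+T\omega^2+U .$$

Each stored update is replaced with probability $\varrho=s/n$. Young's inequality with parameter $\varrho/2$ gives

$$\mathcal D_{t+1}\le(1-\varrho/2)\mathcal D_t+2\varrho\mathcal A_t+(3/\varrho)\gamma^2L^2\,\mathbb E\|q_t\|^2 .$$

Summing over $t$ and using $\mathcal D_1\le2L\Theta+\sigma_g^2$, we obtain

$$[\xi]^2\lesssim\frac{T\sigma_l^2}{sK}+T\omega^2+\frac n{s^2}(L\Theta+\sigma_g^2)+\Big(1+\frac{n^2\gamma^2L^2}{s^3}\Big)U .$$

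Insert this into (21). The step-size conditions give $\lambda'(1+n^2\gamma^2L^2/s^3)\le16(c+c^3)$, so the multiple of $U$ is absorbed for small $c$. They also give $\lambda'nL/s^2\lesssim1/\gamma$ and $\lambda'n/s^2\lesssim n^{1/3}/s$. Hence

$$[G]^2\lesssim\frac\Theta\gamma+\frac{\lambda'T\sigma_l^2}{sK}+T\omega^2+\frac{n^{1/3}\sigma_g^2}{s}.$$

Dividing by $T$ proves part (b). ∎
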